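# Cutoffs and the Exact Complexity of Verifying Homogeneous Dynamic Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a homogeneous dynamic multi-agent system (HDMAS), transitions are guarded by quantifier-free linear conditions on the numbers of agents choosing each action. De Masellis and Goranko introduced a logic $\mathcal L$ for these systems, which quantifies over the numbers of controllable and uncontrollable agents, provided that the quantified variables occur positively. They proved a normal form theorem and obtained a $\Sigma_3^{\mathsf{EXP}}$ upper bound for model checking finite models.

We show that, once the number of actions and a bound on the constants in the guards are given, every quantifier in a closed $\mathcal L$-formula can be eliminated in favour of numerals with polynomially many bits. We then prove that model checking $\mathcal L$ on finite models, with numbers in binary, is $\Delta_3^p$-complete. For every fixed number $n\ge5$ of non-idle actions it is $\Delta_2^p$-complete. Lastly, we drop the positivity constraint. Model checking remains decidable and becomes $\mathsf{EXP}^{\Sigma_2^p}$-complete, with hardness already for one fixed formula.

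## 1 Introduction

**The framework.** HDMAS were proposed by De Masellis and Goranko [5] for systems, such as elections or markets, whose participants are anonymous and unbounded in number. Specifications are written in a variant $\mathcal L$ of the logic ATL [2]. Its operator $\langle\!\langle C,N\rangle\!\rangle\chi$ says that $C$ controllable agents can enforce the objective $\chi$ against $N$ uncontrollable ones. Either number may be a quantified variable, subject to a *polarity constraint*: between the quantifier and each occurrence of its variable there must be an even number of negations.

The following small relative of the fortress scenario of [5] will be our running example.

*A town has two gates. Every night the defenders and the attackers simultaneously distribute themselves between the gates. The town falls as soon as the attackers outnumber the defenders at one of them.*

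In $\mathcal L$ one can ask whether every attacking force can be held off by some garrison. Comparisons between abilities, however, violate the polarity constraint. An example is "*whatever the sizes of the two sides, if the controller can maintain $p$ then it can also reach $q$*".

The main result of [5] is that $\mathcal L$-formulae have a normal form over finite models, and that formulae in normal form can be model checked by deciding Presburger sentences with up to four quantifier blocks. The complexity bound given there is $\Sigma_3^{\mathsf{EXP}}=\mathsf{NEXP}^{\Sigma_2^p}$. We replace the normal form by a quantifier-free one and determine the exact complexity, with and without the polarity constraint. The table concerns finite models with quantifier-free guards and numbers in binary. As usual, $\Delta_{i+1}^p=\mathsf P^{\Sigma_i^p}$.

| Model checking problem | Bound in [5] | This paper |
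|---|---|---|
| $\mathcal L$ | $\Sigma_3^{\mathsf{EXP}}$ | $\Delta_3^p$-complete |
| $\mathcal L$, fixed number $n$ of non-idle actions | polynomial time with three alternations | in $\Delta_2^p$, and complete for $n\ge5$ |
| $\mathcal L$ without the polarity constraint | not treated | $\mathsf{EXP}^{\Sigma_2^p}$-complete |

Since $\Delta_3^p\subsetneq\mathsf{EXP}^{\Sigma_2^p}\subseteq\Sigma_3^{\mathsf{EXP}}$, the first improvement is unconditionally strict, and even the unconstrained logic stays within the bound previously known for $\mathcal L$.

**Structure and content of the paper.** Section 2 recalls the models and proves the geometric fact on which the upper bounds rest: the number of agents needed to withstand $N$ opponents is either eventually infinite or linear in $N$ up to an exponentially bounded error. Section 3 recalls the logic and eliminates its quantifiers (Theorem 1). Section 4 gives the two model checking algorithms (Theorems 2 and 3), and Section 5 the matching lower bounds (Theorems 4 and 5). Section 6 discusses extensions.

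**Related work.** The closest work is [5], from which we take the models, the logic, its monotonicity properties and the fixpoint algorithm. We know of no later improvement of its complexity bounds. The following lines of work are related, or supply tools that we use.

– Laroussinie, Markey and Oreiby [12] proved that ATL model checking is $\Delta_3^p$-complete for game structures with a given finite set of agents and Boolean transition guards. Our lower bounds for $\mathcal L$ adapt their reduction, using a residue encoding in the style of Schöning [16] when the number of actions is fixed.

– Haase [7] located the quantifier alternation fragments of Presburger arithmetic in the weak exponential hierarchy, which is the origin of the bound in [5]. Lemma 10 follows his encoding of exponentially long strings by residues. Section 4.2 uses the quantifier elimination procedure of Haase et al. [8].

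– Describing oracle computations by extremal solutions, as we do in Theorem 5, is due to Krentel [11]. Keeping only the first and last positions of each type is a familiar device for two-variable logic on words, cf. [6].

– Cutoffs are a standard technique in parameterised verification, applied for instance to open multi-agent systems in [10]. Concurrent parameterized games [3, 4] also have unboundedly many players, but there a single player faces an unknown number of opponents.

## 2 Preliminaries and modelling framework

There are $n\ge1$ actions, with **action counters** $x=(x_1,\dots,x_n)$, and in addition an idle action. For a vector $x$ we write $|x|$ for the sum of its entries and $\|x\|$ for its maximum norm, in which all distances are measured. We write $\mathbf 1$ for the all-ones vector and put
$$\mathcal B_N=\{x\in\mathbb N^n : |x|\le N\}.$$
Since agents may idle, $\mathcal B_N$ is the set of joint actions of $N$ agents, up to their identities. It is shown in [5] that identities are irrelevant, so we omit them.

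**Definition 1.** A **guard** is a Boolean combination of inequalities $a\cdot x\le b$ with $a\in\mathbb Z^n$ and $b\in\mathbb Z$. The **height** of such an inequality is $\max(\|a\|,|b|)$.

An **HDMAS** $\mathcal M$ consists of a set $S$ of states labelled by sets of atomic propositions, a set of available actions for each state, and a guard $\delta(s,s')$ for each pair of states. Idling is always available, and $\delta(s,s')$ mentions only counters of actions available at $s$. For all $s\in S$ and $x\in\mathbb N^n$ there must be exactly one $s'$ with $x\models\delta(s,s')$. This state is denoted by $\Delta(s,x)$.

Choosing an unavailable action would have the same effect as idling. We may therefore treat all actions as available everywhere.

Fix $h\ge1$. A model has **height at most $h$** if all inequalities in its guards do. Every finite model has such a bound.

**Definition 2.** Two points of $\mathbb N^n$ lie in the same **cell** if they satisfy the same inequalities of height at most $h$. A **region** is a union of cells. The **cost function** of a region $R$ is
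$$f_R(N)=\min\{|k| : k\in\mathbb N^n,\ k+\mathcal B_N\subseteq R\},$$
where $\min\emptyset=\infty$. The set of **abilities** of $C$ agents against $N$ agents is
$$\mathrm{Ab}(C,N)=\{R : f_R(N)\le C\}.$$

Cost functions are non-decreasing, so $\mathrm{Ab}(C,N)$ grows with $C$ and shrinks with $N$. Over the integers the negation of $a\cdot x\le b$ is $-a\cdot x\le-b-1$. Hence each cell has the form $\{x\in\mathbb N^n: Ax\le b\}$, where the entries of $A$ have absolute value at most $h$ and $\|b\|\le h+1$. In a model of height at most $h$, the set
$$R(s,Q)=\{x\in\mathbb N^n:\Delta(s,x)\in Q\}$$
is a region for all $s\in S$ and $Q\subseteq S$.

**Example 1.** The town has a state $s$ labelled *safe* and an unlabelled sink. The counters $x_1,x_2$ count defending actions and $x_3,x_4$ count attacking ones. The loop at $s$ is guarded by $x_3\le x_1\wedge x_4\le x_2$. The region $R(s,\{s\})$ has cost function $N\mapsto2N$.

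The next lemma is standard, cf. [17, Chapters 8 and 17]. Its bounds do not depend on the number of inequalities.

**Lemma 1.** *Let $P=\{x\in\mathbb R^e_{\ge0}:Ax\le b\}$, where $A$ and $b$ are integral, with entries bounded in absolute value by $a\ge1$ and $\beta\ge0$ respectively. Put $\Gamma=e!\,a^e$. Every $x\in P$ can be written as*
$$x=x^0+\sum_{i=1}^e\mu_ir_i,$$
*where $x^0\in P$, $\|x^0\|\le\Gamma\beta$, the $\mu_i$ are non-negative reals, and $r_i\in\mathbb N^e$ satisfy $Ar_i\le0$ and $\|r_i\|\le\Gamma$. If $P$ has an integer point, then it has one of norm at most $\Gamma(\beta+e)$.*

*Proof.* The polyhedron $P$ is the sum of the convex hull of its vertices and the cone of its extreme rays. Cramer's rule bounds the vertices by $\Gamma\beta$ and gives integer generators of the rays bounded by $\Gamma$. By Carathéodory's theorem, $e$ generators suffice for a given $x$. If $x$ is integral, then $x-\sum_i\lfloor\mu_i\rfloor r_i$ is the required integer point. ∎

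From now on we use the constants
$$D=n!\,h^n(h+n+1),\qquad K=2nD+1 .$$

**Lemma 2.** *For every region $R$, either $f_R(K)=\infty$, or there is a rational $\sigma\ge0$, of bit length polynomial in $n+\log h$, such that for all $N$*
$$\sigma(N-2nD)-nD\ \le\ f_R(N)\ \le\ \sigma(N+2nD+2n)+n(D+2).$$

*Proof.* We compare $f_R$ with a scale-invariant problem over the reals. To each cell $\{x\in\mathbb N^n:Ax\le b\}$ outside $R$ associate the cone $\{y\in\mathbb R^n_{\ge0}:Ay\le0\}$. Let $\mathcal K$ be the union of these cones, and put $\Gamma=n!\,h^n$. We first show that

(†) every point of $\mathbb N^n\setminus R$ is within distance $D$ of a point of $\mathcal K$, and conversely.

If $x$ lies in a cell outside $R$, then $x-x^0$ from Lemma 1 lies in the cone of that cell, and $\|x^0\|\le D$. Conversely, a point $y$ of the cone has the form $\sum_i\mu_ir_i$, by Lemma 1 with $\beta=0$. The cell has a point $x'$ with $\|x'\|\le D$, and it also contains $x'+\sum_i\lfloor\mu_i\rfloor r_i$. This point differs from $y$ by the difference of two non-negative vectors, each of norm at most $D$. This proves (†).

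For $t>0$ let $O_t$ be the open simplex of real vectors $\ell$ with positive entries and $|\ell|<t$. Call $k\in\mathbb R^n_{\ge0}$ **$t$-safe** if $k+O_t$ is disjoint from $\mathcal K$. Let $\sigma$ be the infimum of $|k|$ over the $1$-safe points, with $\sigma=\infty$ if there are none. As $\mathcal K$ is invariant under scaling, the infimum over the $t$-safe points is $\sigma t$.

*The size of $\sigma$.* A point $k\ge0$ is $1$-safe iff it lies outside $\mathcal C-O_1$ for each of the finitely many cones $\mathcal C$ making up $\mathcal K$. The set $\mathcal C-O_1$ is the interior of the polyhedron $\mathcal C-\overline{O_1}$. That polyhedron is generated by the origin, the negated unit vectors, and rays with integer generators of norm at most $\Gamma$. A rational polyhedron in $\mathbb R^n$ whose generators each have size at most $\nu$ is defined by inequalities each of size at most $4n^2\nu$ [17, Theorem 10.2]. Being outside its interior means satisfying the weak reverse of one of these inequalities. Thus the $1$-safe points form a finite union of polyhedra in $\mathbb R^n_{\ge0}$, defined by inequalities of polynomial size. If $\sigma$ is finite, it is attained at a vertex of one of them, so it is rational and has polynomial size.

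*Lower bound.* Suppose $k+\mathcal B_N\subseteq R$ and $t=N-2nD>0$. Every integer point within distance $D$ of a point of $k+D\mathbf 1+O_t$ lies in $k+\mathcal B_N$. By (†), $k+D\mathbf 1$ is $t$-safe, and so $\sigma t\le|k|+nD$. If $\sigma=\infty$, this shows that $f_R(K)=\infty$. Otherwise it gives the lower bound, which is trivial for $N\le2nD$.

*Upper bound.* Let $\sigma$ be finite, let $t=N+2nD+2n$, and take a $t$-safe $k$ with $|k|=\sigma t$. Put $k'=\lceil k\rceil+(D+1)\mathbf 1$. Every real point within distance $D$ of a point of $k'+\mathcal B_N$ lies in $k+O_t$, hence outside $\mathcal K$. By (†), $k'+\mathcal B_N\subseteq R$. Finally, $|k'|\le\sigma t+n(D+2)$. ∎

**Lemma 3 (Cutoffs).**

1. *$\mathrm{Ab}(C,N)$ is the same for all $C\ge K(N+1)$. We denote this set by $\mathrm{Ab}(\infty,N)$.*
2. *$\mathrm{Ab}(C,N)$ is the same for all $N\ge K(C+1)$. We denote this set by $\mathrm{Ab}(C,\infty)$.*
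3. *$\mathrm{Ab}(\infty,N)=\mathrm{Ab}(\infty,K)$ for all $N\ge K$.*
4. *$\mathrm{Ab}(C,\infty)=\mathrm{Ab}(K,\infty)$ for all $C\ge K$.*

*Proof.* (1) Let $k+\mathcal B_N\subseteq R$. Consider the inequalities $a\cdot x\le b$ with $\|a\|\le h$ and $|b|\le h(N+1)$. By Lemma 1 with $\beta=h(N+1)+1$, some $k'\in\mathbb N^n$ with $\|k'\|\le D(N+1)$ satisfies the same ones as $k$. For $\ell\in\mathcal B_N$ we have $|a\cdot\ell|\le hN$, so $k+\ell$ and $k'+\ell$ lie in the same cell. Hence $k'+\mathcal B_N\subseteq R$, and $|k'|\le K(N+1)$.

(2) Let $|k|\le C$, and suppose that some $k+\ell$ with $\ell\in\mathbb N^n$ lies in a cell $Ax\le b$ outside $R$. Lemma 1, applied to $A\ell\le b-Ak$ with $\beta=h(C+1)+1$, gives such an $\ell$ with $|\ell|\le K(C+1)$. Thus $k+\mathcal B_{K(C+1)}\subseteq R$ implies $k+\mathbb N^n\subseteq R$.

(3) We have $R\in\mathrm{Ab}(\infty,N)$ iff $f_R(N)<\infty$. By Lemma 2, if $f_R(K)$ is finite then so are all values of $f_R$.

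(4) Let $R\in\mathrm{Ab}(C,\infty)$. By the proof of (2), $k+\mathbb N^n\subseteq R$ for some $k$. Take any integer point $x\ge D\mathbf 1$ and decompose it by Lemma 1, applied to the system defining its cell. Since $\|x^0\|<D$, all entries of $r=\sum_ir_i$ are positive. The points $x+jr$, for $j\in\mathbb N$, lie in the cell of $x$ and eventually enter $k+\mathbb N^n$. So $x\in R$. Thus $D\mathbf 1+\mathbb N^n\subseteq R$, and $|D\mathbf 1|\le K$. ∎

## 3 Logic for specification and verification of HDMAS

### 3.1 Formal syntax and semantics

There are two variables, $y_1$ and $y_2$. A **term** is a variable, a numeral, or a parameter. Parameters are never quantified.

**Definition 3.** The state formulae $\varphi$ and path formulae $\chi$ of the logic $\mathcal L^{\pm}$ are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\!\langle t_1,t_2\rangle\!\rangle\chi\mid\exists y_i\,\varphi\mid\forall y_i\,\varphi,$$
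$$\chi::=\mathsf X\varphi\mid\mathsf G\varphi\mid\varphi\,\mathsf U\,\varphi,$$
where $t_1\ne y_2$ and $t_2\ne y_1$ are terms. The logic $\mathcal L$, called $\mathcal L_{\mathrm{HDMAS}}$ in [5], is the fragment in which $\exists y_i\varphi$ and $\forall y_i\varphi$ may be formed only when every free occurrence of $y_i$ in $\varphi$ is **positive**, that is, lies under an even number of negations.

**Definition 4.** A **strategy** for $C$ agents is a map $\rho:S\to\mathcal B_C$. Its **outcomes** from $s$ against $N$ agents are the sequences $s_0s_1\cdots$ with $s_0=s$ and $s_{i+1}=\Delta(s_i,\rho(s_i)+\ell_i)$ for some $\ell_i\in\mathcal B_N$. If $t_1,t_2$ have the values $C,N$, then $\langle\!\langle t_1,t_2\rangle\!\rangle\chi$ holds at $s$ iff there is a strategy for $C$ agents all of whose outcomes from $s$ against $N$ agents satisfy $\chi$. Quantifiers range over $\mathbb N$. The Boolean and temporal connectives have their usual meaning.

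A formula is **closed** if it has neither parameters nor free variables. Given an assignment, we can substitute numerals for these, so it suffices to treat closed formulae. We write $[\![\varphi]\!]$ for the set of states satisfying $\varphi$.

**Example 2.** At the state $s$ of Example 1, the formula $\forall y_2\exists y_1\langle\!\langle y_1,y_2\rangle\!\rangle\mathsf G\,\mathit{safe}$ is true, and it becomes false when the quantifiers are swapped. The comparison from the introduction is expressed by
$$\forall y_1\forall y_2\big(\langle\!\langle y_1,y_2\rangle\!\rangle\mathsf Gp\to\langle\!\langle y_1,y_2\rangle\!\rangle\top\,\mathsf U\,q\big),$$
which is a formula of $\mathcal L^\pm$ but not of $\mathcal L$.

### 3.2 Monotonicity and transformation to quantifier-free form

The second claim below is the monotonicity lemma of [5].

**Lemma 4.** *In a model of height at most $h$ the following hold.*

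1. *If $\mathrm{Ab}(C,N)\subseteq\mathrm{Ab}(C',N')$, then $\langle\!\langle C,N\rangle\!\rangle\chi$ implies $\langle\!\langle C',N'\rangle\!\rangle\chi$.*
2. *If all free occurrences of $y_1$ in $\psi$ are positive, then the truth of $\psi$ is preserved when $y_1$ increases. If all free occurrences of $y_2$ are positive, then it is preserved when $y_2$ decreases.*

*Proof.* (1) Let $\rho$ be a strategy for $C$ agents, and put $Q_s=\{\Delta(s,\rho(s)+\ell):\ell\in\mathcal B_N\}$. Then $R(s,Q_s)\in\mathrm{Ab}(C,N)$. So we can choose $\rho'(s)\in\mathcal B_{C'}$ with $\rho'(s)+\mathcal B_{N'}\subseteq R(s,Q_s)$. Every outcome of $\rho'$ against $N'$ agents is an outcome of $\rho$ against $N$ agents.

(2) Use induction on $\psi$, together with the dual statement for negative occurrences. All connectives other than negation are monotone in their subformulae, and (1) handles the arguments of the strategic operators. ∎

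**Definition 5.** For a closed $\mathcal L$-formula $\varphi$ and $c,d\in\mathbb N$, the quantifier-free formula $\varphi^{c,d}$ is obtained as follows.

1. Replace by $0$ every variable occurrence bound by $\forall y_1$ or by $\exists y_2$.
2. If exactly one argument of a strategic operator is still a variable, replace it by $c$.
3. If both arguments are still variables, replace the one bound by the outer of their two quantifiers by $c$, and the other by $d$.
4. Delete all quantifiers.

For instance, $\forall y_2\exists y_1\langle\!\langle y_1,y_2\rangle\!\rangle\mathsf G\,\mathit{safe}$ becomes $\langle\!\langle d,c\rangle\!\rangle\mathsf G\,\mathit{safe}$. With the quantifiers swapped, it becomes $\langle\!\langle c,d\rangle\!\rangle\mathsf G\,\mathit{safe}$.

**Theorem 1.** *Let $\varphi$ be a closed $\mathcal L$-formula whose numerals are at most $M\in\mathbb N$, and let $c\ge K(M+1)$ and $d\ge K(c+1)$. Then $[\![\varphi]\!]=[\![\varphi^{c,d}]\!]$ in every HDMAS, finite or infinite, with $n$ actions and height at most $h$.*

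*Proof.* We use induction on the number of connectives and quantifiers in $\varphi$, for all $M,c,d$ at once. The atomic case is trivial. If the main connective is Boolean or strategic, then the immediate state subformulae are closed and the inductive hypothesis applies to them.

Suppose $\varphi$ is $\forall y_1\psi$ or $\exists y_2\psi$, and let $y$ be the quantified variable. By Lemma 4(2), $\varphi$ is equivalent to $\psi[0/y]$. Moreover $(\psi[0/y])^{c,d}=\varphi^{c,d}$, so the inductive hypothesis applies again.

Suppose $\varphi$ is $\exists y_1\psi$ or $\forall y_2\psi$, and let $y$ be the quantified variable. By Lemma 4(2), $[\![\varphi]\!]$ is the increasing union, respectively the decreasing intersection, of the sets $[\![\psi[B/y]]\!]$. It therefore suffices to show that $[\![\psi[B/y]]\!]=[\![\varphi^{c,d}]\!]$ for every $B\ge c$.

Put $c'=K(B+1)$ and $d'=K(c'+1)$. The numerals of $\psi[B/y]$ are at most $B$, so by the inductive hypothesis it is equivalent to $(\psi[B/y])^{c',d'}$. This formula differs from $\varphi^{c,d}$ only in the arguments of strategic operators. The table lists all possible differences, with $m\le M$.

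| In $\varphi^{c,d}$ | In $(\psi[B/y])^{c',d'}$ | Common set of abilities |
|---|---|---|
| $(c,m)$ | $(B,m)$ or $(c',m)$ | $\mathrm{Ab}(\infty,m)$ |
| $(m,c)$ | $(m,B)$ or $(m,c')$ | $\mathrm{Ab}(m,\infty)$ |
| $(d,c)$ | $(c',B)$ or $(d',c')$ | $\mathrm{Ab}(\infty,K)$ |
| $(c,d)$ | $(B,c')$ or $(c',d')$ | $\mathrm{Ab}(K,\infty)$ |

The last column follows from Lemma 3. By Lemma 4(1), the two formulae are equivalent. ∎

**Remark 1.** Unlike the normal form of [5], the formula $\varphi^{c,d}$ depends on $n$ and $h$. Exponentially large cutoffs are necessary. Suppose the only transition to a $p$-state has the guard $x_1\ge h\wedge\bigwedge_{i<n}x_{i+1}\ge hx_i$. At its source, $\exists y_1\langle\!\langle y_1,0\rangle\!\rangle\mathsf Xp$ holds, but $\langle\!\langle C,0\rangle\!\rangle\mathsf Xp$ fails for all $C<h^n$. For comparison, $K=(2nh)^{O(n)}$.

## 4 Model checking

The **model checking problem** asks, for a finite HDMAS, a state $s$ and a closed formula $\varphi$, whether $s\in[\![\varphi]\!]$. All numbers are written in binary. We let $h$ be the height of the model, taken to be at least $1$, and $M$ the largest numeral in $\varphi$, or $0$ if there is none.

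Define the controllable pre-image
$$\mathrm{Pre}_{C,N}(Q)=\{s : R(s,Q)\in\mathrm{Ab}(C,N)\}.$$
We use the usual fixpoint algorithm [2, 5], which is based on the identities
$$\begin{aligned}
[\![\langle\!\langle C,N\rangle\!\rangle\mathsf X\psi]\!]&=\mathrm{Pre}_{C,N}([\![\psi]\!]),\\
[\![\langle\!\langle C,N\rangle\!\rangle\mathsf G\psi]\!]&=\nu Z.\ [\![\psi]\!]\cap\mathrm{Pre}_{C,N}(Z),\\
[\![\langle\!\langle C,N\rangle\!\rangle\psi\,\mathsf U\,\psi']\!]&=\mu Z.\ [\![\psi']\!]\cup([\![\psi]\!]\cap\mathrm{Pre}_{C,N}(Z)).
\end{aligned}\tag{1}$$
Each strategic operator requires $O(|S|^2)$ tests of the form $s\in\mathrm{Pre}_{C,N}(Q)$.

### 4.1 Formulae with the polarity constraint

**Theorem 2.** *Model checking $\mathcal L$ is in $\Delta_3^p$. For every fixed number of actions it is in $\Delta_2^p$.*

*Proof.* The numbers $c=K(M+1)$ and $d=K(c+1)$ have polynomially many bits, so $\varphi^{c,d}$ is computable in polynomial time. By Theorem 1 it suffices to evaluate $\varphi^{c,d}$ using (1). This takes polynomially many tests
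$$\exists k\in\mathcal B_C\ \forall\ell\in\mathcal B_N:\quad k+\ell\models\bigvee_{s'\in Q}\delta(s,s'),$$
with $C,N\le d$. The vectors $k$ and $\ell$ have polynomially many bits, so each test is in $\Sigma_2^p$.

Existential Presburger sentences with a fixed number of variables are decidable in polynomial time [15]. Hence, when $n$ is fixed, the condition on $\ell$ can be checked in polynomial time once $k$ has been guessed. Each test is then in $\mathsf{NP}$. ∎

### 4.2 Formulae without the polarity constraint

In $\mathcal L^\pm$ the truth of a subformula need not stabilise as a variable grows. We will show that it becomes periodic, with doubly exponential threshold and period, and then that exponentially many test values suffice for each quantifier. Here *exponential* and *doubly exponential* mean bounded by $2^P$ and $2^{2^P}$, for a fixed polynomial $P$ in the size of the input. All such bounds chosen below can be computed in exponential time.

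We need the following result of Haase et al. [8, Corollary 3.2]: *from an existential Presburger formula one can compute, in exponential time, an equivalent Boolean combination of linear inequalities and congruences, whose size is exponential even with its constants in unary.* Applying it and negating, we obtain for each region $R=R(s,Q)$ a quantifier-free formula $\gamma_R(k,N)$, of exponential size and with exponential constants, which expresses $k+\mathcal B_N\subseteq R$.

Put $f_R^*(C)=\min\{N:f_R(N)>C\}$, so that
$$R\in\mathrm{Ab}(C,N)\iff C\ge f_R(N)\iff N<f_R^*(C).\tag{2}$$
Let $\mathcal F$ consist of the functions $f_R$ and $f_R^*$ for all regions $R=R(s,Q)$.

**Lemma 5.** *There are an exponential $E\ge1$ and doubly exponential $T_0,L_0\ge1$ such that every $f\in\mathcal F$ has a **slope** $\sigma$ in the set $\Lambda=\{p/q : p,q\in\mathbb N,\ p\le E,\ 1\le q\le E\}$ satisfying:*

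1. *$|f(x)-\sigma x|\le E$ whenever $f(x)$ is finite;*
2. *$f(x+L_0)=f(x)+\sigma L_0$ for all $x\ge T_0$.*

*Proof.* Let $f=f_R$ and $f^*=f_R^*$, and apply Lemma 2.

If $f(K)=\infty$, then the finite values of $f$ are at most $K^2$, by Lemma 3(1). If Lemma 2 gives $\sigma=0$, then $f\le K$, and $f$ is constant from $K(K+1)$ on, by Lemma 3(2). In both cases $f$ and $f^*$ are constant from $K(K+1)$ on, and their finite values are at most $K(K+1)$. We give them slope $0$.

Otherwise there are an exponential $E_1$ and a slope $\sigma=p/q$, with $1\le p,q\le E_1$, such that $|f(N)-\sigma N|\le E_1$ for all $N$. For an integer $c$ with $|c|\le qE_1$, the set $X_c=\{N:qf(N)-pN\le c\}$ is the projection of
$$Z_c=\{(k,N)\in\mathbb N^{n+1}:\gamma_R(k,N)\wedge q|k|\le pN+c\}.$$
Let $a$ be an exponential bound exceeding the absolute values of all constants in these formulae. Put
$$\Gamma=(n+1)!\,a^{n+1},\qquad L=a!\,\Gamma!,\qquad T=\Gamma a+(n+1)L.$$

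Take $z=(k,N)\in Z_c$ with $N\ge T$. Let $P\subseteq\mathbb R_{\ge0}^{n+1}$ be defined by those inequalities of the formula that $z$ satisfies, together with the integer negations of the others. Write $z=z^0+\sum_i\mu_ir_i$ by Lemma 1, and let $\nu_i$ be the last entry of $r_i$. Since $N\ge T$, some $i$ has $\mu_i\nu_i\ge L$. Both points $z\pm(L/\nu_i)r_i$ then lie in $P$. As $1\le\nu_i\le\Gamma$, they are integer points congruent to $z$ modulo $a!$, so they also satisfy the same congruences as $z$. Hence they lie in $Z_c$, and $N\pm L\in X_c$.

This holds for every $c$, so $qf(N)-pN$ has period $L$ from $T$ on. That is, $f(N+L)=f(N)+\sigma L$ for $N\ge T$.

We turn to $f^*$. The estimate on $f$ gives $(C-E_1)/\sigma<f^*(C)\le(C+E_1)/\sigma+1$, whence $|f^*(C)-C/\sigma|\le E_1^2+1$. Let $C\ge E_1(T+1)\ge f(T)$. Then $N=f^*(C)$ exceeds $T$, and $f(N-1)\le C<f(N)$. Shifting both arguments by $L$ shows that $f^*(C+\sigma L)=f^*(C)+L$. We give $f^*$ the slope $1/\sigma$.

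The number $L_0=E_1!\,L$ is a multiple of both $L$ and $\sigma L$. The lemma therefore holds with this $L_0$, with $E=\max(E_1^2+1,K(K+1))$, and with $T_0=\max(E_1(T+1),K(K+1))$. ∎

Rewrite $\forall$ as $\neg\exists\neg$, and call a subformula of $\varphi$ **quantified** if it begins with $\exists$. A quantified subformula $\eta$ has at most one free variable. We write $[\![\eta]\!]_v$ for its extension when that variable has the value $v$.

Consider a quantified subformula $\xi=\exists y\,\psi$. Let $x$ be the variable other than $y$. We use the same letters for the values of these variables.

**Definition 6.** The **colour** $\mathrm{col}_\xi(v)$ of $v\in\mathbb N$ consists of the number $\min(v,K(M+1))$ and the sets $[\![\eta]\!]_v$, for all maximal quantified subformulae $\eta$ of $\psi$. The **windows** of $x$ are the sets
$$W_\sigma(x)=\{y\in\mathbb N:|y-\sigma x|\le E\},\qquad\sigma\in\Lambda.$$
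The **gaps** of $x$ are the maximal intervals of $\mathbb N$ that meet no window. The **position** of $(x,y)$ is the set $\{f\in\mathcal F:y\ge f(x)\}$.

A colour has polynomially many bits. Every finite value $f(x)$ lies in a window, so the position of $(x,y)$ is constant as $y$ ranges over a gap. Furthermore,

(‡) $[\![\psi]\!]_{x,y}$ is determined by $\mathrm{col}_\xi(x)$, $\mathrm{col}_\xi(y)$ and the position of $(x,y)$.

To see this, evaluate $\psi$ by (1). The colours supply the extensions of the maximal quantified subformulae. By Lemma 3(1,2), they also determine $\mathrm{Pre}$ for operators with one variable and one numeral. By (2), the position determines $\mathrm{Pre}$ for operators with two variables.

A function $g$ on $\mathbb N$ is **$(T,L)$-periodic** if $g(v+L)=g(v)$ for all $v\ge T$.

**Lemma 6.** *There are doubly exponential $T,L\ge1$ such that $\mathrm{col}_\xi$ and $x\mapsto[\![\xi]\!]_x$ are $(T,L)$-periodic for every quantified subformula $\xi$.*

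*Proof.* Suppose that $\mathrm{col}_\xi$ is $(T,L)$-periodic, where $T\ge\max(T_0,K(M+1))$ and $L_0$ divides $L$. For innermost $\xi$ this is true of any such $T$ and $L$. We show that $x\mapsto[\![\xi]\!]_x$ is $(T',L')$-periodic, where
$$T'=E^2(T+L+2E+2),\qquad L'=E!\,L.$$
Iterating this step once for each level of quantifier nesting keeps both numbers doubly exponential, which proves the lemma.

Distinct slopes differ by at least $1/E^2$. So for $x\ge T'$ the windows are disjoint and ordered by slope, and every gap has at least $T+L$ elements. In particular, all numbers below $T$ lie in $W_0(x)$ or in the first gap.

Let $x,x'\ge T'$ be congruent modulo $L'$. They have the same colour. By Lemma 5(2), $f(x')=f(x)+\sigma(x'-x)$ for each $f\in\mathcal F$ of slope $\sigma$. In particular, $f(x')$ is finite iff $f(x)$ is. Given $y$, we find a $y'$ of the same colour such that $(x',y')$ has the same position as $(x,y)$.

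- If $y\in W_\sigma(x)$, put $y'=y+\sigma(x'-x)\in W_\sigma(x')$. The shift is a multiple of $L$, and either $\sigma=0$ or $y,y'\ge T$. So the colours agree. Comparisons with functions of slope $\sigma$ are preserved by the shift. Comparisons with finite values of the other functions are determined by the order of the windows.
- If $y$ lies in a gap of $x$, any $y'$ in the corresponding gap of $x'$ gives the same position. If $y<T$, take $y'=y$. Otherwise take a $y'\ge T$ in that gap which is congruent to $y$ modulo $L$.

By (‡), $[\![\xi]\!]_x\subseteq[\![\xi]\!]_{x'}$. The converse follows by symmetry. ∎

Fix $T$ and $L$ as in Lemma 6, and let $Y$ be the least power of two with $Y\ge(E+1)(T+L+1)$.

**Definition 7.** A **cut point** is a number $a2^j\le Y$ with $a,j\in\mathbb N$ and $a\le8E^4$. A **block** is a closed interval between two consecutive cut points. The **landmarks** of $\xi$ are, for each block and each colour occurring in it, the least and the greatest number of that colour in the block.

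There are at most $(8E^4+1)(\log_2Y+1)$ cut points and exponentially many colours. So there are only exponentially many landmarks, and they do not depend on $x$.

**Lemma 7.** *For $x<T+L$, the set $[\![\exists y\,\psi]\!]_x$ is the union of the sets $[\![\psi]\!]_{x,y}$, where $y$ ranges over the landmarks of $\exists y\,\psi$ and the elements of the windows of $x$.*

*Proof.* We first show that every gap of $x$ contains a cut point. All windows lie in $[0,E(T+L)]$, so the unbounded gap contains $Y$. A bounded gap $[u,v]$ lies between windows of two different slopes. Hence
$$v\le Ex\qquad\text{and}\qquad v-u\ge x/E^2-2E-2.$$
If $v\le8E^4$, then $v$ is a cut point. Otherwise $x>8E^3$, and so $v-u\ge x/(2E^2)\ge v/(2E^3)$. The least $j$ with $8E^42^j\ge v$ satisfies $2^j<v/(4E^4)\le v-u$. Thus $[u,v]$ contains a multiple of $2^j$, and this multiple is a cut point.

Now let $y$ lie in a gap. By (‡), it suffices to find a landmark of the same colour in the same gap. If $y>Y$, subtract a multiple of $L$ to bring it into $(Y-L,Y]$. This changes neither its colour nor its gap, so we may assume $y\le Y$.

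Let $c$ be a cut point in the gap. It is positive, because $0\in W_0(x)$. If $y\le c$, then $y$ lies in a block contained in $[0,c]$, and the greatest number of its colour in that block lies in $[y,c]$. If $y>c$, then $y$ lies in a block contained in $[c,Y]$, and the least number of its colour in that block lies in $[c,y]$. In both cases we have a landmark in the gap. ∎

**Theorem 3.** *Model checking $\mathcal L^\pm$ is in $\mathsf{EXP}^{\Sigma_2^p}$.*

*Proof.* Let $\eta$ be a subformula of $\varphi$, and suppose that the landmarks of all quantified subformulae of $\eta$ are known. The following recursive procedure evaluates $\eta$ for any values of the variables up to $Y$.

1. For atoms and Boolean connectives, proceed directly.
2. For a strategic operator, use (1). Decide each test $s\in\mathrm{Pre}_{C,N}(Q)$ through the sentence $\exists k\,(|k|\le C\wedge\gamma_{R(s,Q)}(k,N))$.
3. For $\exists y\,\psi$, reduce $x$ below $T+L$ by Lemma 6, and return the union given by Lemma 7.

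The recursion has polynomial depth and exponential branching, so it makes exponentially many calls. The sentences in step 2 are existential and of exponential size, and existential Presburger arithmetic is in $\mathsf{NP}$ (by Lemma 1). The procedure therefore runs in exponential time with an $\mathsf{NP}$ oracle.

It remains to compute the landmarks, which we do from the innermost quantified subformulae outwards. When we reach $\xi$, the procedure can already compute $\mathrm{col}_\xi$. Consider the question whether a given subinterval of $[0,Y]$ contains a number of a given colour. Include in the query the input and the landmarks found so far, and pad it to exponential length. The question is then in $\mathsf{NP}^{\mathsf{NP}}=\Sigma_2^p$: guess the number and run the procedure. Binary search finds each landmark with exponentially many such queries, and there are exponentially many pairs of a block and a colour.

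Once all landmarks are known, we run the procedure on $\varphi$. ∎

## 5 Complexity estimates

We now show that the bounds of Section 4 are optimal. The obstacle is homogeneity: both sides have the same actions, so each can tamper with the counters that encode the other's choices. The following guard prevents this when the two sides have equal size.

Split the counters into $u_0,u,v_0,v$, where $u$ and $v$ are tuples, and put $\bar u=u_0+|u|$ and $\bar v=v_0+|v|$. For a Boolean combination $\theta(z,u,v)$ of linear inequalities, define
$$\mathrm{sep}(\theta):=\ \bar v<\bar u\ \vee\ \big(\bar v=\bar u\wedge\theta(\bar u,u,v)\big).$$

**Lemma 8.** *$C$ agents can enforce $\mathrm{sep}(\theta)$ against $N$ agents iff either $C>N$, or $C=N$ and there is a $u$ with $|u|\le C$ such that $\theta(C,u,v)$ holds for all $v$ with $|v|\le C$.*

*Proof.* If $C>N$, all controllable agents choose the action counted by $u_0$.

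In general, the opponents may all choose the action counted by $v_0$. So a successful joint action $k$ satisfies
$$\bar v(k)+N\le\bar u(k)\le C-\bar v(k).$$
This is impossible if $C<N$. If $C=N$, it forces $\bar u(k)=C$ and $\bar v(k)=0$. Against such a $k$, a reply $\ell$ results in $\bar v<\bar u$ unless $\bar v(\ell)=C$ and $\bar u(\ell)=0$. In that case the guard reduces to $\theta(C,u(k),v(\ell))$. Since $u_0$ and $v_0$ absorb the remaining agents, $u(k)$ and $v(\ell)$ range over all tuples with sum at most $C$. ∎

### 5.1 Formulae with the polarity constraint

**Theorem 4.** *Model checking $\mathcal L$ is $\Delta_3^p$-complete. For every fixed number $n\ge5$ of actions it is $\Delta_2^p$-complete. Both lower bounds hold for quantifier-free formulae whose only temporal operator is $\mathsf X$.*

*Proof.* Membership is Theorem 2. For hardness, consider Boolean formulae $\phi_1,\dots,\phi_m$ and tuples $\alpha,\alpha'$ of Boolean variables, and define truth values
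$$b_i:=\exists\alpha\,\forall\alpha'\ \phi_i(b_1,\dots,b_{i-1},\alpha,\alpha').$$
Deciding $b_m$ is $\Delta_3^p$-complete [12]. Without the variables $\alpha'$ it is $\Delta_2^p$-complete [13], and in that case we may assume that each $\phi_i$ is in 3-CNF, by enlarging $\alpha$.

*The model.* There are a sink $s_\top$ labelled $p$, a sink $s_\bot$ labelled $q$, and unlabelled states $t_i,t_i'$ for $1\le i\le m$. The only successor of $t_i'$ is $t_i$. From $t_i$ the system moves to $s_\bot$ if $\bar v<\bar u$, and to $s_\top$ if $\bar v>\bar u$. If $\bar v=\bar u$, then $u$ is read as values for $\alpha$ and claimed values for $b_1,\dots,b_{i-1}$, while $v$ selects one of the following **tests**.

- The test of claim $j<i$ leads to $t_j'$ if $b_j$ is claimed true, and to $t_j$ otherwise.
- The test of $\phi_i$, with given values for $\alpha'$, leads to $s_\bot$ if $\phi_i$ is true under the chosen and claimed values, and to $s_\top$ otherwise.

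For the first lower bound, use one counter for each Boolean variable and each claim, with positive values meaning true. One more counter in $v$ selects the test: a value $j\in[1,i-1]$ selects claim $j$, and any other value selects $\phi_i$. With $B$ equal to $m$ plus the number of Boolean variables, every proposal and every test can be played by $B$ agents.

*The formula.* Let
$$\psi_0=p,\qquad\psi_{r+1}=p\vee(\neg q\wedge\langle\!\langle B,B\rangle\!\rangle\mathsf X\neg\psi_r).$$
Every $\psi_r$ is true at $s_\top$ and false at $s_\bot$. We show by induction on $i$ that $\psi_r$ has the value $b_i$ at $t_i$ for $r\ge2i-1$, and hence the value $\neg b_i$ at $t_i'$ for $r\ge2i$.

Let $r\ge2i-2$. By the inductive hypothesis, the test of a claim leads from $t_i$ into $[\![\neg\psi_r]\!]$ iff the claim is correct. The test of $\phi_i$ leads there iff $\phi_i$ is true. By Lemma 8, $\psi_{r+1}$ holds at $t_i$ iff some proposal passes all tests, that is, iff $b_i$ is true. Thus $b_m$ is the value of $\psi_{2m}$ at $t_m$.

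*Five actions.* For the second lower bound use the counters $u_0,u,v_0,v_1,v_2$, where $u$ is now a single counter. Assign the first few primes to the variables $\alpha$ and the claims, and read a variable or claim as true iff its prime divides $u$. Replace the test of $\phi_i$ by one test for each of its clauses. Number the tests at each state, and let $\pi_j\ge2$ be the product of the at most three primes relevant to test $j$.

Test $j$ is selected if $v_1=j$ and $u=\pi_jv_2+r$ for some $0\le r<\pi_j$. The remainder $r$ determines the successor state. If no test is selected, the successor is $s_\bot$. As the $\pi_j$ are polynomially bounded, the guards have polynomial size.

Let $B=2(\Pi+J)$, where $\Pi$ is the product of all assigned primes and $J$ bounds the number of tests at a state. Every proposal has a code $u\le B$. Against any $u\le B$, every test can be selected with $v_1+v_2\le J+B/2\le B$. The preceding induction therefore applies. For $n>5$, add unused actions. ∎

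### 5.2 Formulae without the polarity constraint

In this subsection $u$ is a single variable. We first remove the bound on $v$ in Lemma 8.

**Lemma 9.** *From quantifier-free formulae $\theta_i(z,u,v)$ one can compute, in polynomial time, a number $B_0\ge1$ and quantifier-free formulae $\theta_i'(z,u,w)$ such that, whenever $u\le B$,*
$$\forall w\,\big(|w|\le B\to\theta_i'(B,u,w)\big)\iff B\ge B_0\ \wedge\ \forall v\,\theta_i(B,u,v).$$

*Proof.* Let $v$ have $e\ge1$ entries. Apply Lemma 1 to the inequalities and negated inequalities that hold at a counterexample. This gives a number $W\ge1$, computable in polynomial time, with the following property: if $u\le B$ and some $v$ falsifies $\theta_i(B,u,v)$, then one with $\|v\|\le W(B+1)$ does. Put $W'=4eW$, $B_0=2eW'$, $w=(v',v'')$ and
$$\theta_i':=\ z\ge B_0\wedge\theta_i(z,u,W'v'+v'').$$
For $B<B_0$ both sides of the equivalence are false. For $B\ge B_0$, division with remainder writes any $v$ with $\|v\|\le W(B+1)$ as $W'v'+v''$, where $|v'|\le(B+1)/4\le B/2$ and $|v''|\le eW'\le B/2$. The equivalence follows. ∎

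The next lemma adapts the encoding in [7]. Let $\mathrm{res}_m(B)$ be the list of the remainders of $B$ modulo $1,2,\dots,2^m$, each written with $m$ bits.

**Lemma 10.** *Let $m\ge1$ be a polynomial in the length of a word $\omega$. Let $\mathcal N$ be a nondeterministic Turing machine whose running time on the inputs $\omega\#\mathrm{res}_m(B)$ is exponential in $|\omega|$. From $\omega$ one can compute, in polynomial time, a number $H\ge2^m$ and a quantifier-free $\theta(z,u,v)$ such that for every $B$:*

1. *if $\forall v\,\theta(B,u,v)$ holds for some $u$, then $\mathcal N$ accepts $\omega\#\mathrm{res}_m(B)$;*
2. *if $\mathcal N$ accepts this input, then $\forall v\,\theta(B,u,v)$ holds for some $u<\mathrm{lcm}(1,\dots,H)$.*

*Proof.* By the Cook–Levin construction, acceptance is equivalent to the existence of a tableau of exponential size over a fixed alphabet $\{0,\dots,g-1\}$. The first row of the tableau is prescribed by the input, all its $2\times3$ subarrays are legal, and a designated entry holds the accepting symbol. Number the entries $0,\dots,J-1$.

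By Ingham's theorem [9], there is a prime between any two sufficiently large consecutive cubes. Fix a constant $j_0\ge g$ such that each interval $I_j=[(j+j_0)^3,(j+j_0+1)^3)$ contains a prime, and put $H=\max(2^m,(J+j_0)^3)$. Say that $u$ encodes an array if, for all $j<J$ and all primes $q\in I_j$, entry $j$ equals $u\bmod q$. By the Chinese remainder theorem, every array has a code below $\mathrm{lcm}(1,\dots,H)$.

A number $u$ fails to encode an accepting tableau iff one of the following occurs:

- one of these remainders is not a symbol;
- two primes in the same $I_j$ give different symbols;
- an entry of the first row, or the designated entry, is wrong;
- some $2\times3$ subarray is illegal.

Each failure is witnessed by at most six primes $q\le H$ with the remainders $u\bmod q$, and one number $q'\le2^m$ with the remainder $B\bmod q'$. These numbers have polynomially many bits. Whether they witness a failure is decidable in polynomial time, as primality is in $\mathsf P$ [1]. Using $0/1$-valued variables for bits and circuit gates, we express this test by an existential formula of polynomial size.

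It remains to express $r=z\bmod q$ for a variable $q$ given by its bits $\epsilon_i$. This is done by
$$\exists t\,\exists(t_i)_i\ \Big(r<q\ \wedge\ z=r+\sum_i2^it_i\ \wedge\ \bigwedge_i\big((\epsilon_i=0\wedge t_i=0)\vee(\epsilon_i=1\wedge t_i=t)\big)\Big).\tag{3}$$
So failure is expressed by an existential formula of polynomial size. Let $\theta$ be the negation of its quantifier-free part. ∎

**Theorem 5.** *Model checking $\mathcal L^\pm$ is $\mathsf{EXP}^{\Sigma_2^p}$-complete. Hardness holds for one fixed closed formula $\Phi$, whose only temporal operator is $\mathsf X$, on models with $33$ states and an unbounded number of actions.*

*Proof.* Membership is Theorem 3. For hardness, fix a deterministic exponential-time machine with a $\Sigma_2^p$ oracle, and an input $\omega$. We may assume that the machine is clocked and asks exactly $t$ queries, whatever answers it receives. A query is positive iff it has a certificate, whose correctness is a $\mathsf{coNP}$ property.

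*Step 1: a least-solution problem.* Following [11], consider strings
$$a_1\cdots a_t\ c_1\cdots c_t\ b,$$
where $a_i$ and $b$ are bits and the $c_i$ are fields of a fixed exponential length. Read them as binary numbers, with $a_1$ most significant. They are all below $2^{2^m}$ for a suitable polynomial $m\ge3$. Call a number **valid** if it has this form and:

- the run in which query $i$ is answered "yes" exactly when $a_i=0$ has output $b$;
- whenever $a_i=0$, the field $c_i$ holds a correct certificate for query $i$ of this run.

Invalidity can be verified in nondeterministic exponential time. The true run yields a valid number. If a valid number records a wrong answer, then its first wrong answer concerns a query of the true run, and it must be a "no", since every "yes" is certified. Such a number is larger than the one from the true run. Hence the least valid number $w^*$ records the true run, and $\omega$ is accepted iff $w^*$ is odd.

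*Step 2: three predicates.* Put $\Omega=\mathrm{lcm}(1,\dots,2^m)$. Since $\mathrm{lcm}(1,\dots,j)\ge2^j$ for $j\ge7$ [14], we have $w^*<\Omega$. Let $\mathcal N$ compute $B\bmod\Omega$ from $\mathrm{res}_m(B)$ by Chinese remaindering, and accept iff the result is invalid. Lemma 10 gives a number $H$ and a formula $\theta_{\mathrm{inv}}$.

Using (3), construct $\theta_{\mathrm{div}}$ such that $\forall v\,\theta_{\mathrm{div}}$ says that every $q\in[1,H]$ divides $z$. Let $\theta_{\mathrm{odd}}$ be $z\ne2v_1$. Apply Lemma 9 to these three formulae, and for $i\in\{\mathrm{inv},\mathrm{div},\mathrm{odd}\}$ put
$$P_i(B):\iff B\ge B_0\ \wedge\ \exists u\le B\ \forall v\ \theta_i(B,u,v).$$
Define also
$$\mathrm{Good}(B):\iff\neg P_{\mathrm{inv}}(B)\wedge\exists B'\,\big(B'\le B\wedge P_{\mathrm{div}}(B')\big).$$

Let $B_1$ be the least number satisfying $P_{\mathrm{div}}$. It is at least $B_0$ and is a positive multiple of $\mathrm{lcm}(1,\dots,H)$, hence also of $\Omega$ and of $2$. By Lemma 10, $\mathrm{Good}(B)$ holds iff $B\ge B_1$ and $B\bmod\Omega$ is valid. The least good number is therefore $B_1+w^*$. It follows that $\omega$ is accepted iff
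$$\exists y_1\Big(\mathrm{Good}(y_1)\wedge P_{\mathrm{odd}}(y_1)\wedge\forall y_2\big(y_1>y_2\to\neg\mathrm{Good}(y_2)\big)\Big).\tag{4}$$

*Step 3: the model and the formula.* Over a common set of counters, consider the five guards $\mathrm{sep}(\top)$, $\mathrm{sep}(\bot)$ and $\mathrm{sep}(\theta_i')$. Associate with them the propositions $p_\ge$, $p_>$ and $p_i$, respectively. The model has an initial state and $32$ sinks, one for each set of these propositions. From the initial state it moves to the sink that records which of the five guards hold.

By Lemma 8, at the initial state $\langle\!\langle y_1,y_2\rangle\!\rangle\mathsf Xp_\ge$ expresses $y_1\ge y_2$, and $\langle\!\langle y_1,y_2\rangle\!\rangle\mathsf Xp_>$ expresses $y_1>y_2$. So all order comparisons between $y_1$ and $y_2$ are expressible. Let $y$ be either variable and $y'$ the other one. By Lemmas 8 and 9, $P_i(y)$ is expressed by
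$$\exists y'\big(y_1=y_2\wedge\langle\!\langle y_1,y_2\rangle\!\rangle\mathsf Xp_i\big).$$
In $\mathrm{Good}(y)$ we use $y'$ for $B'$. These substitutions turn (4) into a closed $\mathcal L^\pm$-formula $\Phi$ that depends neither on $\omega$ nor on the machine. ∎

**Corollary 1.** *No $\mathcal L$-formula is equivalent to $\Phi$ on all finite models. In particular, the normal form theorem of [5] does not extend to $\mathcal L^\pm$.*

*Proof.* Otherwise Theorems 2 and 5 would give $\mathsf{EXP}^{\Sigma_2^p}\subseteq\mathsf P^{\Sigma_2^p}$. This contradicts the time hierarchy theorem relativised to a $\Sigma_2^p$-complete oracle. ∎

## 6 Concluding remarks

Under the polarity constraint, quantification over the numbers of agents does not increase the complexity of model checking: the full logic and its quantifier-free fragment are both $\Delta_3^p$-complete. Without the constraint, the complexity rises to the exponential analogue of that class.

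Some other extensions are expensive too. De Masellis and Goranko suggest admitting formulae such as $\exists y\langle\!\langle y,y\rangle\!\rangle\mathsf Xp$. Lemmas 8–10, applied to a machine that ignores the list of remainders, show that model checking this one formula is already $\mathsf{NEXP}$-hard.

We have not determined the exact complexity of $\mathcal L$ with fewer than five actions, or of $\mathcal L^\pm$ with a fixed number of actions. Guards with quantifiers and systems with several types of agents are also left for future work.
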